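# The Neural Mean SDE: One Limit Theorem for the Whole Phase Diagram of Deep ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider residual networks (ResNets) with two-layer perceptron blocks, of depth $L$, hidden width $M$ and embedding dimension $D$, trained by a bounded number of gradient descent steps from a Gaussian initialization. The known joint limit theorems for these networks require the initialization noise to average out. We prove a single theorem for all shapes with $D=O(ML)$ and all residual scales up to and including the explosion threshold. With branch multiplier $\alpha/(ML)$, the outputs and the Gram matrices of the hidden states are within
$$O\Big(\frac1L+\frac{\alpha}{(ML)^{1/2-\varepsilon}}\Big)$$
of those of a limit model, the *Neural Mean SDE*. The constant does not depend on $D$ or $\alpha$, the gradients are not clipped, and the rate is sharp up to $\varepsilon$. The limit depends on the shape and on $\alpha$ only through $1/\alpha^2$ and $\alpha^2D/(ML)$. It contains the Mean ODE, the lazy ODE, the $1/\sqrt L$ scaling, and the phase $D\asymp ML$ in which noise and local feature learning coexist. The proof rests on a stability estimate for the trained network, obtained by showing that about $D\log(ML)$ bits of side information make the whole training trajectory adapted in depth.

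## 1 Introduction

The size of a residual network is set by its depth $L$, hidden width $M$ and embedding dimension $D$. Its behavior at large size also depends on the scale of the residual branches at initialization. Limit theorems identify the combinations of these hyperparameters that matter, and so indicate when a small model is a faithful proxy for a large one.

For two-layer perceptron (2LP) blocks and $D=O(ML)$, Chizat [5] derived a phase diagram by scaling arguments. As the residual scale grows, one meets maximal local feature updates (MLU), a lazy ODE phase, a lazy SDE phase, and finally explosion. This leads to the question:

*Which training dynamics arise when $L$, $M$ and $D$ grow jointly, anywhere in this diagram, and how fast are they approached?*

Rigorous answers with growing $D$ concern the MLU phase with $D\ll ML$, where the limit is the Neural Mean ODE [5, 6, 7, 10]. They compare the hidden states with a deterministic trajectory. No such trajectory exists under the widely used $1/\sqrt L$ scaling, or when $D\asymp ML$. There the random initial weights move the hidden states by an amount of order one. Moreover, after one gradient step every layer depends on the weights of all the others, so this noise is no longer a martingale in depth.

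In this paper we answer the question for all polynomially related sizes. Two observations drive the proof. First, a backward pass can be recomputed from the first layer onward once its final value is guessed, and the number of guesses is small enough for a union bound. Second, once the dynamics is known to be stable, removing a single unit perturbs it by only $(ML)^{-1/2}$. This is the precision needed to obtain closed equations at the sharp rate.

### 1.1 Summary of contributions

Let the branch multiplier be $\alpha/(ML)$, and put $\tau=1/\alpha$ and $\beta=\alpha^2D/(ML)$.

1. In Proposition 2.1, we show that the limit model is well posed and Lipschitz in $(\tau^2,\beta)$, including at $\tau=0$ and $\beta=0$.
2. In Theorem 1, we bound the distance between the ResNet and this model by $O(1/L+\alpha(ML)^{-1/2+\varepsilon})$, uniformly over shapes and scales with $\beta$ bounded.
3. In Section 3, we deduce a classification of the joint limits and show that both error terms are necessary. For $D\asymp ML$ we prove the limit and the rate predicted for gradient descent in [18].

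**Organization.** Section 2 states the main result and Section 3 derives the phase diagram. The proofs occupy Sections 4 and 5.

### 1.2 Related work

**Mean ODE limits.** For fixed $D$, [5] obtained the error $1/L+\alpha/\sqrt{ML}$, with an additional $1/\alpha$ in the lazy ODE phase. For growing $D$ and $\alpha=1$, it obtained $1/L+\sqrt{D/(ML)}$ with clipping and $D=O(M)$. Chaintron, Chizat and Maass then let $D\to\infty$ [6], removed these two restrictions, and identified the limit as a Gaussian Mean ODE [7]. They conjectured that $\sqrt{D/(ML)}$ improves to $D/(ML)$ for the outputs. Gibson and Reisinger [10] proved this with clipping and under shape constraints that include $D=O(M)$. These error bounds vanish only if $\beta\to0$.

**Stochastic limits.** Tensor Programs [15] give infinite-width limits at fixed depth, and [16] studies their large-depth behavior. Joint limits under the $1/\sqrt L$ scaling were proved at initialization [11] and for the training of linear networks [17]. For nonlinear networks, limit equations were derived by dynamical mean-field theory (DMFT) in [1, 2]. The loss of local feature learning under this scaling is discussed in [16, 8].

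The closest work is that of Zhou and Bordelon [18]. Using DMFT calculations and experiments, they describe an SDE limit for $D\asymp ML$ and predict an error of order $1/L+D^{-1/2}+(ML)^{-1/2}$. Our limit equations are of this DMFT type. What we add is their well-posedness and a convergence proof that is uniform across the phases.

**Techniques.** Our leave-one-out expansion is a form of the cavity method [12]. Stochastic domination and fluctuation averaging come from random matrix theory [9], and our averaging lemma adapts an inequality of [3]. Solving a stochastic boundary value problem by substituting a random initial condition into a flow goes back to [13].

## 2 ResNets and the Neural Mean SDE

### 2.1 Training dynamics of ResNets

Let $N=ML$. Number the units $j\in[1:N]$ in order of depth, and let $\ell_j$ be the layer of unit $j$. The forward and backward passes are
$$h^1=W_{\rm in}x,\qquad h^{\ell+1}=h^\ell+\frac\alpha N\sum_{\ell_j=\ell}v_j\,\rho(u_j\cdot h^\ell),\qquad y=W_{\rm out}^\top h^{L+1},$$
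$$b^L=W_{\rm out}\nabla\mathrm{loss}(y),\qquad b^{\ell-1}=b^\ell+\frac\alpha N\sum_{\ell_j=\ell}u_j\,\rho'(u_j\cdot h^\ell)\,(v_j\cdot b^\ell).$$
Here $\alpha\ge1$. The weights $u_j\sim\mathcal N(0,I_D)$ and $v_j\sim\mathcal N(0,\nu^2I_D)$ are initialized independently, with $\nu\in[0,1]$. The initial embeddings are deterministic, and $\Gamma$ is the Gram matrix of their $d_{\rm in}+d_{\rm out}$ columns.

We run $K$ steps of gradient descent (GD) on $\sum_{i\le n}\mathrm{loss}_i(y(x_i))$. The learning rates are $\eta_uN/\alpha^2$ and $\eta_vN/\alpha^2$ for the units, and $\eta_{\rm in},\eta_{\rm out}$ for the embeddings. A test input is a sample with zero loss.

We use the Euclidean norm $|\cdot|$. In the normalization of [5], the residual scale is $\alpha\nu\sqrt D/N$. The non-explosive part of the diagram in [5] therefore corresponds to bounded $\beta=\alpha^2D/N$.

**Passes.** A *pass* $t$ consists of a GD step, a sample $(x_t,\mathrm{loss}_t)$ and a direction. Its partner $t^*$ has the same step and sample and the other direction. Passes are ordered by step, with forward passes first within a step. We write:

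- $r\lhd t$ if $r$ belongs to an earlier step than $t$;
- $r\sim t$ if the two passes have the same direction, and $r\not\sim t$ if they have opposite directions.

Let $X_t^\ell$ be the vector $h^\ell$ or $b^\ell$ of pass $t$. Before all passes, we add one index for each initial embedding column, with $X^\ell_r$ equal to that column for every $\ell$.

From now on $w_j=(u_j,v_j)$ denotes the *initial* weights. Set
$$(w_{j,t},\sigma_t,\eta_t)=(v_j,\nu,\eta_v)\ \text{ for forward }t,\qquad (w_{j,t},\sigma_t,\eta_t)=(u_j,1,\eta_u)\ \text{ for backward }t.$$
In pass $t$, unit $j$ reads along $w_{j,t^*}$ and writes along $w_{j,t}$.

**Expression in terms of the initial weights.** For a vector $\xi$ and a matrix $\Lambda$ indexed by passes, define $p(\xi,\Lambda)$ and $\varphi(\xi,\Lambda)$ recursively by
$$p_t=\xi_t+\tau\sum_{r<t,\ r\not\sim t}\Lambda_{tr}\varphi_r,\qquad \varphi_t=\begin{cases}\rho(p_t)&t\text{ forward},\\ \rho'(p_{t^*})\,p_t&t\text{ backward}.\end{cases}\tag{1}$$
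We also set
$$\psi=\frac{\varphi(\xi,\Lambda)-\varphi(\xi,0)}\tau,\qquad \Theta_{tr}=-\eta_t\mathbf 1_{r\lhd t,\,r\not\sim t}\,\varphi_t\varphi_{r^*},\qquad \Lambda(C,R)_{tr}=\sigma_r^2R_{tr}-\eta_r\mathbf 1_{r\lhd t}\,C_{tr^*}.$$
The function $\psi$ extends smoothly to $\tau=0$.

At the step of pass $t$, the trained value of $w_{j,t}$ is
$$w_{j,t}-\tau\eta_t\sum_{r\lhd t,\,r\sim t}\varphi_{j,r}X^{\ell_j}_{r^*}.$$
Here $\varphi_j=\varphi(\xi_j,\Lambda(C,0))$, where $\xi_{j,t}=w_{j,t^*}\cdot X_t^{\ell_j}$ and $C$ is the Gram matrix of $X^{\ell_j}$. Define $p_j$ and $\Theta_j$ in the same way. The forward components of $p_j$ are the preactivations of unit $j$. This unit adds to pass $t$ the *force*
$$f_{j,t}(X)=\frac1N\Big(\alpha\,\varphi_{j,t}\,w_{j,t}+\sum_r\Theta_{j,tr}X_r^{\ell_j}\Big).\tag{2}$$

A forward pass starts from $\sum_rE_{tr}X_r^0$ and a backward pass from $\sum_rE_{tr}X_r^{L+1}$. The nonzero coefficients are as follows.

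- Let $t$ be forward. For a column $r$ of $W_{\rm in}$, $E_{tr}$ is the corresponding coordinate of $x_t$. For backward $r\lhd t$, $E_{tr}=-\eta_{\rm in}\,x_t\cdot x_r$.
- Let $t$ be backward. For a column $r$ of $W_{\rm out}$, let $o_{tr}\in\mathbb R^{d_{\rm out}}$ be the corresponding basis vector. For forward $r\lhd t$, let $o_{tr}=-\eta_{\rm out}\nabla\mathrm{loss}_r(y_r)$. Then
$$y_t=y_{t^*}=\sum_ro_{tr}\,(X_r^{L+1}\cdot X_{t^*}^{L+1}),\qquad E_{tr}=o_{tr}\cdot\nabla\mathrm{loss}_t(y_t).\tag{3}$$

### 2.2 Training dynamics of Neural Mean SDEs

The limit is described by a correlation $C_{tr}(s,s')$ and a response $R_{tr}(s,s')$, for depths $s,s'\in[0,1]$. We require $C_{tr}(s,s')=C_{rt}(s',s)$, $C(s,s)\succeq0$, and $C=\Gamma$ between embedding columns. The response vanishes unless $r\le t$ are both passes.

At depth $s$, let $\zeta$ be a centered Gaussian vector with $\mathbf E\zeta_t\zeta_r=\sigma_{t^*}^2\mathbf 1_{r\sim t}C_{tr}(s,s)$. Evaluate $p,\varphi,\psi,\Theta$ at $\big(\zeta,\Lambda(C(s,s),R(s,s))\big)$. With $\partial_r=\partial/\partial\xi_r$, put
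$$A_{tr}(s)=\mathbf E\big[\sigma_t^2\mathbf 1_{r\not\sim t}\,\partial_r\psi_t+\Theta_{tr}\big],\qquad \Sigma_{tr}(s)=\sigma_t^2\mathbf 1_{r\sim t}\,\mathbf E[\varphi_t\varphi_r].\tag{4}$$
Define the outputs $y_t$ and the matrix $E$ as above, with $C(1,1)$ in place of the inner products in (3). Both $A$ and $E$ are strictly lower triangular.

Let $e_t=0$ and $I_t(s)=[0,s]$ for forward $t$, and let $e_t=1$ and $I_t(s)=[s,1]$ for backward $t$. For every pass $t$ and every $r\le t$, the equations are
$$C_{tr}(s,s')=\big(EC(e_t,s')\big)_{tr}+\int_{I_t(s)}\big(A(u)C(u,s')+\Sigma(u)R(s',u)^\top\big)_{tr}\,du,\tag{5}$$
$$R_{tr}(s,s')=\big(ER(e_t,s')\big)_{tr}+\int_{I_t(s)}\big(A(u)R(u,s')\big)_{tr}\,du+\beta\,\mathbf 1_{r=t}\mathbf 1_{s'\in I_t(s)}.\tag{6}$$

Equivalently, $C$ is the covariance of the Gaussian process
$$\mathsf X_t(s)=(E\mathsf X(e_t))_t+\int_{I_t(s)}(A(u)\mathsf X(u))_t\,du+\sqrt\beta\int_{I_t(s)}d\mathsf B_t(u).$$
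The embedding coordinates of $\mathsf X$ have law $\mathcal N(0,\Gamma)$. The process $\mathsf B$ is independent of them and has independent Gaussian increments of covariance $\Sigma(u)\,du$. Indeed, by (6) the noise part of $\mathsf X(s)$ is $\beta^{-1/2}\int R(s,u)\,d\mathsf B(u)$, which gives (5). We call this forward–backward system the *Neural Mean SDE*.

### 2.3 Convergence theorem

**Assumption 1.** The activation $\rho$ is smooth, $\rho(0)=0$, each derivative of $\rho$ is bounded, and $\rho''$ is integrable. The losses are smooth with derivatives of polynomial growth. For some $B\geq 2$, we have $\beta\le B$ and $\|\Gamma\|\le B$.

The assumption covers $\tanh$, GELU, SiLU and the identity. Constants may depend on $B$, $K$, $\rho$, the data, the losses and the four $\eta$'s. They never depend on $L,M,D,\alpha$ or $\nu$.

**Proposition 2.1 (Well-posedness).** *Under Assumption 1, for all $\tau,\nu\in[0,1]$ and $\beta\in[0,B]$, the system (5)–(6) has a unique bounded measurable solution. The correlation and the outputs are Lipschitz functions of $(\tau^2,\beta,\nu^2,\Gamma)$ in the uniform norm.*

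For the finite network, let $\hat X_t(s)=X_t^{\lfloor sL\rfloor+1}$ for forward $t$ and $\hat X_t(s)=X_t^{\lceil sL\rceil}$ otherwise. Let $\hat C_{tr}(s,s')=\hat X_t(s)\cdot\hat X_r(s')$, and write $\hat y_t$ for the outputs.

**Theorem 1 (Convergence on the whole phase diagram).** *Let Assumption 1 hold and let $\varepsilon,\gamma>0$. There is a constant $c$ such that, for all $L,M,D$ and all $1\le\alpha\le(ML)^{1/2-\varepsilon}$, with probability at least $1-c(ML)^{-\gamma}$,*
$$\max_t|\hat y_t-y_t|+\sup_{s,s'}\|\hat C(s,s')-C(s,s')\|\le c\Big(\frac1L+\frac{\alpha}{(ML)^{1/2-\varepsilon}}\Big).$$
*The limit is taken at $\tau=1/\alpha$ and $\beta=\alpha^2D/(ML)$. For any fixed smooth $\Phi$ with derivatives of polynomial growth, the same bound holds for $\big|\frac1N\sum_j\Phi(p_j)-\int_0^1\mathbf E\,\Phi(p(s))\,ds\big|$.*

Some comments are in order.

- Up to $\varepsilon$, this is the fixed-$D$ rate of [5], now with a dimension-free constant. The only condition on the shape is $\beta\le B$. In particular $M=1$ is allowed.
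- The matrix $\hat C$ determines all hidden states and backpropagated gradients up to one rotation that fixes the initial embeddings.
- Since $\alpha/\sqrt{ML}=\sqrt{\beta/D}$, the bound for $\beta\asymp1$ is informative when $ML$ is at most an arbitrary fixed power of $D$.
- We do not treat growing $K$ or $n$, non-Gaussian weights, or $D\gg ML$.

**Proof idea: shooting and removal of one unit.** In the lazy SDE phase with $M\asymp D$, each layer's Jacobian differs from the identity by about $L^{-1/2}$. Grönwall's lemma then gives only $e^{c\sqrt L}$. Martingale cancellations would give much more, but the trained signals are not adapted.

They become adapted if we guess the final values $b^0$ and invert the backward recursions. There are $e^{O(D\log N)}$ guesses. For each guess, the log-growth of a perturbation is essentially a martingale of variance $O(1/D)$. A union bound therefore gives a growth of $N^{o(1)}$.

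With this stability, the inner products seen by a unit equal Gaussians plus the echo of the unit's own force, up to $N^{-1/2}$. Summing over the units yields (5)–(6) with error $\alpha N^{-1/2}$.

## 3 The large $L,M,D$ phase diagram

### 3.1 Classification of the limits

By (1), $\tau$ is the size of the change that a unit's own updates cause in its preactivation. The parameter $\beta$ is the intensity of the noise. The shape fixes their product: $\tau^2\beta=D/(ML)$.

| | $\beta=0$ | $\beta>0$ |
|---|---|---|
| $\tau>0$ | Mean ODE | SDE with local feature learning ($D\asymp ML$) |
| $\tau=0$ | lazy ODE | lazy SDE |

To identify the first column, write the drift of the Mean ODE of [5], or of its tangent ODE when $\tau=0$, as $\mathbf E[\psi_tw_t+\sum_r\Theta_{tr}X_r]$. Gaussian integration by parts turns it into $(AX)_t$, as in [7]. The Gram matrices of these models therefore solve (5) with $R=0$, and uniqueness concludes.

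**Corollary 3.1.** *Let the embeddings have iid $\mathcal N(0,1/D)$ entries, independent of the units. Assume $\beta\le B$ and $D\ge N^{2\varepsilon}$. With probability at least $1-cN^{-\gamma}$, the outputs and Gram matrices are within*
$$c\Big(\frac1L+\frac{N^\varepsilon}{\sqrt D}+\Big|\frac1{\alpha^2}-\tau_0^2\Big|+\Big|\frac{\alpha^2D}{ML}-\beta_0\Big|\Big)$$
*of the solution with parameters $(\tau_0,\beta_0,\nu,I)$, for any $(\tau_0,\beta_0)\in[0,1]\times[0,B]$.*

*Proof.* With the required probability, $\|\Gamma-I\|\le N^{\varepsilon}D^{-1/2}\le1$. Apply Theorem 1 with $\varepsilon/2$, and then Proposition 2.1. ∎

The parameter set is compact. Hence, along any sequence with $L\to\infty$, $\beta$ bounded and $ML$ polynomial in $D$, every limit point of the training dynamics is a Neural Mean SDE. Three cases deserve mention, with rates given up to $N^\varepsilon$.

- For $\alpha=1$ and $D=\beta_0ML$, the error is $1/L+D^{-1/2}$, as predicted in [18]. If $L\ge\sqrt D$, this is $P^{-1/4}$ for $P\asymp LMD$ parameters.
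- For $M\asymp D$ and $\alpha^2=\beta_0ML/D$, which is the $1/\sqrt L$ scaling, the distance to the lazy SDE is $1/L+D^{-1/2}$.
- For $\alpha=1$, the distance to the Mean ODE is $1/L+D/(ML)+D^{-1/2}$. This is the upper bound conjectured in [6], for every $M$ and without clipping.

### 3.2 Tightness

**The sampling term.** At step $0$ with scalar output,
$$\hat y-y=\frac\alpha N\sum_j(v_j\cdot W_{\rm out})\,\rho(p_j).$$
This is a martingale with conditionally Gaussian increments. By Theorem 1, its quadratic variation is asymptotic to $\frac{\alpha^2\nu^2}{N}|W_{\rm out}|^2\int_0^1\mathbf E\rho(p(s))^2ds$. The martingale central limit theorem shows that $\alpha/\sqrt N$ cannot be improved.

**The depth term.** Take $\rho=\mathrm{id}$, $\nu=1$ and $|h^1|=1$. Proposition 5.3 below gives $|h^{L+1}|^2=(1+\beta/L)^L$ at step $0$, up to the sampling term. The limit is $e^\beta$, so the gap has order $1/L$ when $\beta\asymp1$.

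**The noise changes the predictions.** Take in addition a single input $x=1$, $\Gamma=I$ and frozen embeddings, and put $\eta=\eta_u+\eta_v$. Label the first three passes $1,2,3$. At equal depths, (4)–(6) give
$$R_{21}=0,\qquad C_{31}=e^{\beta s},\qquad A_{32}=R_{32}-\eta C_{31},\qquad R_{32}=\beta\int_0^sA_{32}.$$
Thus $A_{32}=-\eta(1+\beta s)e^{\beta s}$, and the output after one step is $-\eta\,\mathrm{loss}'(0)\,e^\beta$. In particular, the condition $D\ll ML$ is necessary for the Mean ODE limit in general.

## 4 Proofs of the stability estimates

### 4.1 Conventions

Fix $\varepsilon_0>0$, and assume that $\alpha\le N^{1/2-\varepsilon_0}$ and that $N$ is large. The symbol $\lesssim$ hides a constant. An event holds *with high probability* (w.h.p.) if it fails with probability $O(N^{-\gamma})$ for every $\gamma$. We write $a\prec b$, or $a=O_\prec(b)$, if for each $\varepsilon>0$ we have $|a|\le N^\varepsilon b$ w.h.p., uniformly in the indices involved. Put
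$$d=D+\lceil N^{\varepsilon_0}\rceil,\qquad\lambda=(\log N)^{2/3},\qquad\theta=(\log\log N)^{-1/2}.$$
We often use $\alpha^2d\lesssim N$ and $|w_j|\prec\sqrt D$. The standard facts (A1)–(A5) are listed in the appendix.

**Removing units.** Setting $w_j=0$ gives $\varphi_j=0$, which removes unit $j$. All statements below hold, with the same proofs, when a bounded number of units is removed. A superscript $(j)$ means that $j$ is removed as well.

**A temporary cutoff.** For forward $t$, we replace $C_{tr^*}$ by $\chi(C_{tr^*})$ in $\Lambda(C,R)_{tr}$, both in the network and in the limit system. The function $\chi$ is smooth and bounded, has bounded derivatives, and satisfies $|\chi(x)|\le|x|$. It equals the identity on $[-B',B']$, where $B'$ comes from Lemma 4.1. The cutoff is removed at the end of Section 5.

### 4.2 Estimates on the limit system

Associate with layer $\ell$ the cell $((\ell-1)/L,\ell/L]$, and add $0$ to the first cell. Let $I_t^L(s)$ be the union of the cells that pass $t$ crosses before reaching $\hat X_t(s)$. Let $I_t^\infty=I_t$.

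An *$\epsilon$-solution of depth $L$* is a bounded measurable pair $(C,R)$ with the structural properties of Section 2.2 that satisfies (5)–(6), with $I_t^L$ in place of $I_t$, up to a uniform error $\epsilon$. For $r=t$, equation (6) gives $R_{tt}$ explicitly.

**Lemma 4.1.** *(i) For $\epsilon\le1$, every $\epsilon$-solution is bounded by a constant $B'$ independent of $\chi$. The same holds for the system restricted to the indices $\le t$.*

*(ii) Apart from the entries $R_{tt}$, two such solutions with possibly different parameters differ by at most a constant times*
$$\epsilon+\epsilon'+1/L+1/L'+|\tau^2-\tau'^2|+|\beta-\beta'|+|\nu^2-\nu'^2|+\|\Gamma-\Gamma'\|.$$

*Proof.* (i) Suppose that the entries with both indices below $t$ are bounded. Then so is row $t$ of $E$. Set
$$a(s)=1+\sup_{s'}\max_{r<t}\big(|C_{tr}(s,s')|+|R_{tr}(s,s')|\big),\qquad V(s)=a(s)^2+C_{tt}(s,s).$$
By (1), $\varphi_t$ and $\partial_r\psi_t$ for $r<t$ grow at most linearly in $(\xi_t,\Lambda_{t\cdot})$. Hence $|A_{tr}|+|\Sigma_{tr}|\lesssim\sqrt V$ for $r<t$, and $\Sigma_{tt}\lesssim V$.

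The equations with $r<t$ give $a(s)\lesssim1+\int_{I_t(s)}\sqrt V$. Equation (5) with $r=t$ and $s'=s$ gives
$$C_{tt}(s,s)\lesssim a(s)\Big(1+\int_{I_t(s)}\sqrt V\Big)+\int_{I_t(s)}V.$$
Thus $V(s)\lesssim1+\int_{I_t(s)}V$, and Grönwall's lemma bounds $V$. Equation (5) then bounds $C_{tt}(s,s')$.

(ii) The integrands in (4) are smooth with derivatives of polynomial growth. By Gaussian interpolation, $A$ and $\Sigma$ are locally Lipschitz in $(C,R,\nu^2)$ on the cone $C\succeq0$, with constants of polynomial growth.

They are also smooth and even in $\tau\in[-1,1]$. Indeed, changing the signs of $\tau$ and of the backward components of $\zeta$ fixes the forward $\varphi_t$ and negates the backward ones, which leaves (4) unchanged. So $A$ and $\Sigma$ are Lipschitz in $\tau^2$.

Replacing $I^L_t$ by $I_t$ costs $O(1/L)$, because the entries $R_{tt}$ enter the other equations only under integrals or at the exit depth of pass $t$, where the indicator is $1$. Now subtract the two systems and proceed in the same order as in (i). Grönwall's lemma applies to the sum of the differences in $C_{tr}(s,\cdot)$ and $R_{tr}(s,\cdot)$ for $r<t$, and in $C_{tt}(s,s)$. ∎

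### 4.3 Uniform estimates along paths

For a path $Z=(Z^\ell)_{\ell=0}^{L+1}$ in $\mathbb R^D$ and a sequence of forces $f=(f^\ell)$, define
$$\|Z\|=\max_\ell|Z^\ell|+\sup_{m_0<m_1<\cdots}\Big(\sum_i|Z^{m_{i+1}}-Z^{m_i}|^2\Big)^{1/2},\qquad\|f\|_*=\sup_{\|Z\|\le1}\sum_\ell f^\ell\cdot Z^\ell,$$
$$|Z|_j=|u_j\cdot Z^{\ell_j}|+|v_j\cdot Z^{\ell_j}|,\qquad\|Z\|_\sharp=\|Z\|+\max_j|Z|_j.$$
For tuples of paths we add the norms. Testing against step functions shows that the path of partial sums of $f$ has norm $\lesssim\|f\|_*$.

A random path $H$ is *predictable* if $H^\ell$ depends only on the weights of the layers before $\ell$. A *catalogue* is a fixed family of $\exp(O(d\log N))$ predictable paths. We identify an interval $I$ of layers with its set of units, so $|I|$ counts units.

**Lemma 4.2.** *The following estimates hold simultaneously for all paths, including paths that depend on the weights.*

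*(a) W.h.p., for every set $S$ of units, $\sum_{j\in S}|Z|_j^2\lesssim(\log N)^3(d+|S|)\|Z\|^2$.*

*(b) Let $g$ be bounded and Lipschitz and let $2\le m\le4$. Choose $w^1,\dots,w^m\in\{u,v\}$ with an odd number of $v$'s. If $\|H\|\prec1$, or if $H$ belongs to a given catalogue, then for every interval $I$,*
$$\frac\alpha N\sum_{j\in I}g(u_j\cdot H^{\ell_j})\prod_{i=1}^m(w^i_j\cdot Z_i^{\ell_j})\prec\Big(\sqrt{|I|/N}+\tau\Big)\|Z_1\|\,\|Z_2\|\prod_{i\ge3}\|Z_i\|_\sharp.$$

*Proof.* Let $Z_{[k]}$ be $Z$ frozen at the left end of each dyadic interval of level $k$, and let $Z_{[-1]}=0$. There are $O(\log N)$ levels. The difference $Z_{[k]}-Z_{[k-1]}$ is constant on the intervals of level $k$, and its values satisfy $\sum_{I'}|z_{I'}|^2\le\|Z\|^2$.

(a) By (A1) and a union bound, the matrices with rows $(u_j)_{j\in S}$ or $(v_j)_{j\in S}$ have squared norm $\lesssim d+|S|\log N$ for all $S$. Apply this at each level, and sum over levels by the triangle inequality.

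(b) Normalize the norms on the right to $1$, and clip each linear factor at $\pm(\log N)^2$. By (a), at most $d$ units are affected. By (a) and Cauchy–Schwarz, the sum over $j$ changes by $O_\prec(d)$.

Write the clipped summand as $\Psi_j(Z^{\ell_j})$ with $Z=(Z_1,\dots,Z_m)$. If $\|H\|\prec1$, include $H$ in $Z$. Otherwise regard $H$ as part of $\Psi_j$.

For deterministic $z,z'$, the variable $\Psi_j(z)-\Psi_j(z')$ is odd in $v_j$. Given the earlier units, it is subgaussian with norm $\lesssim(\log N)^8|z-z'|$. Apply (A3), with a union bound over the catalogue, the intervals $I'$, and the pairs of points in an $N^{-10}$-net of the ball of radius $N$. For all $z,z'$ in this ball, we obtain
$$\sum_{j\in I'}\big(\Psi_j(z)-\Psi_j(z')\big)\prec|z-z'|\sqrt{|I'|\,d}+N^{-1}.$$
Telescope along the $Z_{[k]}$, starting from $\Psi_j(0)=0$, and use Cauchy–Schwarz at each level. The clipped sum is $O_\prec(\sqrt{|I|d})$. Finally, $\frac\alpha N(\sqrt{|I|d}+d)\lesssim\sqrt{|I|/N}+\tau$. ∎

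### 4.4 Stability of one pass

Let $g$ be either $\rho'$ or $\bar\rho(x)=\rho(x)/x=\int_0^1\rho'(ax)\,da$. Both are bounded, Lipschitz and of bounded variation. We call matrices $(T^\ell)_{\ell=1}^L$ *admissible over $(g,H)$* if
$$T^\ell=\frac\alpha N\sum_{\ell_j=\ell}g_j\,(v_j+\tau v_j')(u_j+\tau u_j')^\top$$
with
$$|g_j|\lesssim1,\qquad|g_j-g(u_j\cdot H^{\ell_j})|\lesssim\tau\lambda,\qquad|u_j'|+|v_j'|\lesssim\lambda,\qquad\sum_j\big(|u_j'|^2+|v_j'|^2\big)\lesssim N.$$
The quantities $g_j,u_j',v_j'$ may depend on all the weights. Let $J_I$ be the ordered product of the matrices $\mathrm{Id}+T^\ell$ over an interval $I$. We distinguish three cases:

- **Case I:** $\alpha\le\theta\log N$.
- **Case II:** $\alpha>\theta\log N$ and $L\le(\log N)^{3/2}$.
- **Case III:** $\alpha>\theta\log N$ and $L>(\log N)^{3/2}$.

**Proposition 4.3.** *Let $H$ range over all paths in Cases I and II, and over a catalogue in Case III. The following hold uniformly over $H$ and over admissible matrices.*

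*(a) $\|J_I\|\prec1$ for all $I$. In Case III, also $\|J_I^{-1}\|\prec1$.*

*(b) The solution of $z^1=f^0$, $z^{\ell+1}=(\mathrm{Id}+T^\ell)z^\ell+f^\ell$ satisfies $\|z\|\prec\|f\|_*$. The same holds for the transposed recursion run backward.*

*Proof.* **Step 1: a formula for $J_I$.** Let $U,V,\tilde U,\tilde V$ have rows $u_j$, $v_j$, $u_j+\tau u'_j$, $v_j+\tau v'_j$ for $j\in I$. Let $\Delta=\mathrm{diag}(g_j)$ and $\mu_I=\frac1N\sum_{j\in I}(|u_j'|^2+|v_j'|^2)$. Write $\mathrm{low}$ for the operation that keeps the entries $(j,j')$ with $\ell_{j'}<\ell_j$. Solving for the scalars $\tilde u_j\cdot z^{\ell_j}$ gives
$$J_I=\mathrm{Id}+\frac\alpha N\tilde V^\top\Delta(\mathrm{Id}-P_I)^{-1}\tilde U,\qquad P_I=\frac\alpha N\,\mathrm{low}(\tilde U\tilde V^\top)\Delta.\tag{7}$$

W.h.p., $\|U\|+\|V\|\lesssim\sqrt{|I|+d}$ for all $I$. By (A1) conditionally on $V$, each contiguous submatrix of $UV^\top$ with at most $m$ rows and columns has norm $\lesssim(\sqrt m+\log N)\sqrt{m+d}$.

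Repeated halving of $I$ splits $\mathrm{low}(UV^\top)$ into $O(\log N)$ levels. Level $k$ consists of such submatrices with $m\lesssim2^{-k}|I|$, on disjoint rows and columns. The terms containing $u'$ or $v'$ are bounded in Frobenius norm, which $\mathrm{low}$ does not increase. Therefore
$$\|P_I\|\lesssim\frac\alpha N\Big(|I|+\sqrt{|I|d}+\sqrt d\log^2N\Big)+\sqrt{\mu_I\frac{|I|+d}N}+\tau\mu_I.\tag{8}$$

**Step 2: part (a) in Case I.** Give $I$ the additive weight $\alpha|I|/N+\mu_I$, whose total is $O(\alpha)$. By (8), $\|P_I\|\le\frac12$ if the weight is below a small constant. Also $P_I=0$ for a single layer. Every interval splits into $O(\alpha)$ intervals of these two kinds. On each of them, (7) gives $\|J_I\|\lesssim1+\text{weight}$. The product is at most $e^{O(\alpha)}=N^{o(1)}$.

**Step 3: blocks.** In Cases II and III we have $\tau\lambda\le1$ and $N/d\gtrsim\alpha^2\geq(\log N)^{3/2}$. Split the network into *blocks*. These are single layers if $M\ge d$, and otherwise groups of consecutive layers with between $d$ and $4d$ units. For a block $I$, (7) and (8) give
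$$J_I=\mathrm{Id}+S_I+Q_I,\qquad S_I=\frac\alpha N\sum_{j\in I}g(u_j\cdot H^{\ell_j})\,v_ju_j^\top,\qquad\|Q_I\|\lesssim\lambda\frac{|I|}N.\tag{9}$$
Indeed, replacing $\tilde U,\tilde V,g_j$ by $U,V,g(u_j\cdot H^{\ell_j})$ costs $O(\lambda|I|/N)$. When $M<d$, dropping $P_I$ costs $O((\alpha d/N)^2)=O(d/N)$.

When $M<d$, we also have $\|S_I\|\lesssim\alpha d/N\lesssim\sqrt{|I|/N}$, and the product over any part of a block is $\mathrm{Id}+o(1)$. It thus suffices to treat products of whole blocks.

**Step 4: part (a) in Case II.** We claim that $\|S_I\|\lesssim\sqrt{|I|/N}$ for all $H$, also when $M\ge d$. Since $g$ has bounded variation, we may replace $g(u\cdot h)$ by the indicator of an affine half-space $\mathcal H$. For unit vectors $z,z'$, consider
$$\Xi=\sup_{\mathcal H}\Big|\sum_{j\in I}(v_j\cdot z')(u_j\cdot z)\mathbf 1_{\mathcal H}(u_j)\Big|.$$
By (A4), $\mathbf E\Xi\lesssim\sqrt{MD}$. The $j$-th Doob increment of $\Xi$ is at most $|(v_j\cdot z')(u_j\cdot z)|+1$ in absolute value, hence subexponential. By (A3) and $d\le M$, we get $\Xi\lesssim\sqrt{Md}$ with probability at least $1-e^{-10d}$.

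A union bound over $\frac14$-nets for $z$ and $z'$ proves the claim. There are at most $L$ blocks, so the products are bounded by $e^{O(\sqrt L+\lambda)}=N^{o(1)}$.

**Step 5: part (a) in Case III.** Every block now has $|I|/N\lesssim(\log N)^{-3/2}$. We first show that, over the whole catalogue,
$$\sum_I\|S_I\|^2\lesssim1,\qquad\max_I\|S_I\|=o(1).\tag{10}$$
For $M<d$ this follows from Step 3. For $M\ge d$, write $\|S_I\|^2=(\alpha/N)^2\|U\|^2\omega_I$, so that $\|S_I\|^2\lesssim\omega_I/(dL)$. Since $H$ is predictable, $V$ remains Gaussian given $U$ and the earlier layers. By (A1), the conditional expectation of $e^{\omega_I/c}$ is at most $e^d$. Chernoff's bound and a union bound give $\sum_I\omega_I\lesssim d(L+\log N)$ and $\max_I\omega_I\lesssim d\log N$. This proves (10).

Group the blocks into $m\asymp\theta^2\log N$ consecutive stretches of $O(N/m)$ units. Take consecutive blocks $I_1,I_2,\dots$ in one stretch and a unit vector $z_0$. Set $z_i=(\mathrm{Id}+S_{I_i})z_{i-1}$ and $\hat z_i=z_i/|z_i|$, with $\hat z_i=0$ if $z_i=0$. Then
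$$\log|z_k|\le\sum_{i\le k}\hat z_{i-1}\cdot S_{I_i}\hat z_{i-1}+\frac12\sum_{i\le k}\|S_{I_i}\|^2.$$
The first sum is a martingale indexed by units. Its increments $\frac\alpha Ng(u_j\cdot H^{\ell_j})(v_j\cdot\hat z)(u_j\cdot\hat z)$ are conditionally subexponential. Apply (A3), with a union bound over the catalogue, the endpoints, and a $\frac12$-net for $z_0$. The first sum is then
$$\lesssim\frac\alpha N\Big(\sqrt{\frac{Nd\log N}m}+d\log N\Big)\lesssim\sqrt{\frac{\log N}m}+\frac{\log N}\alpha\lesssim\frac1\theta.$$

So, within a stretch, products of consecutive factors $\mathrm{Id}+S_I$ have norm at most $\kappa=e^{O(1/\theta)}=(\log N)^{o(1)}$. Expanding in the $Q_I$ bounds the corresponding products of the $J_I$ by $\kappa\exp(\kappa\sum\|Q_I\|)$. Over all stretches, this gives
$$\kappa^m e^{O(\kappa\lambda)}=N^{O(\theta)}\,e^{(\log N)^{2/3+o(1)}}=N^{o(1)}.$$

By (9) and (10), $J_I^{-\top}=\mathrm{Id}-S_I^\top+Q_I'$ with $\sum\|Q'_I\|\lesssim\lambda$. Inverse transposition preserves the order of the factors, so the same argument bounds the inverses.

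**Step 6: part (b).** Fix a small $\varepsilon>0$. Split the layers into $O(N^\varepsilon)$ intervals, each of which is a single layer or has at most $N^{1-\varepsilon}$ units. In Case II, use single layers. Let $\|z\|_I$ be the norm of $z$ restricted to $I$ and its exit position. We claim that
$$\|z\|_I\prec N^{\varepsilon/4}\big(|z^{\rm start}|+\|f\|_*\big).\tag{11}$$
For a single layer, this follows from (a). For the other intervals there are two possibilities.

Suppose $\alpha\le N^{\varepsilon/4}$. Then (8) and $\mu_I\lesssim\lambda^2|I|/N$ give $\|P_I\|\le\frac12$. Let $\bar z$ solve the recursion on $I$ with $T=0$. The vector $q=(\tilde u_j\cdot z^{\ell_j})_j$ equals $(\mathrm{Id}-P_I)^{-1}(\tilde u_j\cdot\bar z^{\ell_j})_j$. Lemma 4.2(a) gives $|q|\prec\sqrt N\|\bar z\|_I$ and, by duality, $\|z-\bar z\|_I\prec\alpha|q|/\sqrt N$. This proves (11).

Suppose $\alpha>N^{\varepsilon/4}$, so that we are in Case III. Pair the force $(T^\ell z^\ell)_{\ell\in I}$ with a test path. Lemma 4.2(b) bounds the part made of $g(u_j\cdot H^{\ell_j})v_ju_j^\top$. Each remaining term carries a factor $\tau$, so Lemma 4.2(a) bounds their sum by $O_\prec((|I|+d)/N)\|z\|_I$. The force therefore has dual norm $\prec N^{-\varepsilon/4}\|z\|_I$. It can be absorbed into the left side, which proves (11).

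By superposition, (11) and (a), all starting values are $\prec N^{2\varepsilon}\|f\|_*$. Hence $\|z\|\prec N^{4\varepsilon}\|f\|_*$, and $\varepsilon$ is arbitrary. The backward solution operator is the adjoint of the forward one, so it has the same norm from $\|\cdot\|_*$ to $\|\cdot\|$. ∎

## 5 Proof of the convergence theorem

### 5.1 Adding one unit

The training dynamics can be written $X=\mathcal IF(X)$. Here $(\mathcal If)_t^\ell$ is the sum of $f_t^{\ell'}$ over $\ell'<\ell$ for forward $t$, and over $\ell'>\ell$ for backward $t$. For $1\le\ell\le L$ we have $F^\ell=\sum_{\ell_j=\ell}f_j$. The starting vector of a pass is a *boundary force* at position $0$ or $L+1$. The embedding columns are fixed parameters.

Restrict attention to the passes $\le t$, which form a closed system. Define the linear response operator and its normalized traces by
$$\mathcal G=(\mathrm{Id}-\mathcal I\,\mathrm DF(X))^{-1}\mathcal I,\qquad\hat R_{rq}^{\ell,\ell'}=\frac\beta D\operatorname{tr}\mathcal G_{rq}^{\ell,\ell'}.$$
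We write $\|\mathcal G\|$ for the norm from $\|\cdot\|_*$ to $\|\cdot\|$, and we put $\hat C^{\ell,\ell'}_{rq}=X_r^\ell\cdot X_q^{\ell'}$. To view $\hat R_{rq}$ as a function of $(s,s')$, take for $\ell$ the position of $\hat X_r(s)$ and for $\ell'$ the layer whose cell contains $s'$.

Call $X$ *regular* if $\|X_r\|_\sharp\prec1$ for all $r\le t$, with one exception: when $t$ is forward, we ask only $\|X_t\|\prec1$ of the last pass.

**Lemma 5.1.** *At regular $X$, we have $\|\mathrm DF(X)Z\|_*\prec\|Z\|$ and $\|\mathrm D^2F(X)[Y,Z]\|_*\prec\|Y\|_\sharp\|Z\|$.*

*Proof.* Pair with a test path $Z'$ of norm $1$, and write $\alpha\varphi=\alpha\varphi(\xi,0)+\psi$ in (2). The first part consists of the forces $\frac\alpha Nv_j\rho(u_j\cdot h)$ and $\frac\alpha Nu_j\rho'(u_j\cdot h)(v_j\cdot b)$. Their derivatives are odd in $v_j$ and have the form treated in Lemma 4.2(b), with $Z_1=Z$, $Z_2=Z'$, and the other paths among $Y$ and $b$.

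The function $\psi$ and its derivatives are $O_\prec(1)$. For forward $t$ this needs no bound on $\xi_{j,t}$, because
$$\psi_t=k\int_0^1\rho'(\xi_t+a\tau k)\,da,\qquad k=\sum_{r<t,\,r\not\sim t}\Lambda_{tr}\varphi_r.$$
Similarly, $\Theta$ and its derivatives are $O_\prec(1+|\xi_{j,t}|)$. The remaining terms are therefore
$$\prec\frac1N\sum_j\big(\|Z\|+|Z|_j\big)\big(1+|X_t|_j+|Z'|_j\big),$$
with an extra factor $\|Y\|_\sharp$ for the second derivative. Cauchy–Schwarz and Lemma 4.2(a) bound this by $O_\prec(\|Z\|)$. Finally, the boundary forces have derivatives of polynomial growth in $X^0$ and $X^{L+1}$. ∎

Let $\zeta_{j,r}=w_{j,r^*}\cdot X_r^{(j),\ell_j}$, and let $\Lambda_j=\Lambda(\hat C^{(j)},\hat R^{(j)})$ at the positions $(\ell_j,\ell_j)$. Given the other units, $\zeta_j$ is exactly Gaussian and $\Lambda_j$ is constant.

**Lemma 5.2.** *Suppose that $X^{(j)}$ is regular and $\|\mathcal G^{(j)}\|\prec1$. Then $\|X-X^{(j)}\|_\sharp\prec N^{-1/2}$, where the norm omits unit $j$. Moreover,*
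$$w_{j,r}\cdot X_q^\ell=w_{j,r}\cdot X_q^{(j),\ell}+\tau\sigma_r^2\sum_{q'\sim r}\hat R_{qq'}^{(j),\ell,\ell_j}\varphi_{j,q'}+O_\prec(N^{-1/2}),\tag{12}$$
$$(p_j,\varphi_j)=(p,\varphi)(\zeta_j,\Lambda_j)+O_\prec(N^{-1/2}).\tag{13}$$

*Proof.* In the network without $j$, consider an external force $f+e$ at layer $\ell_j$, where $f_r=\frac\alpha Nc_rw_{j,r}$, $|c|\prec1$ and $|e|\prec1/N$. Put $Y=\mathcal G^{(j)}f$. Then $\|Y\|\prec\alpha\sqrt D/N\lesssim N^{-1/2}$.

For $i\ne j$, the quantity $|Y|_i$ is controlled by terms $\frac\alpha Nc_r\,w_{j,r}\cdot z$, where $z$ is independent of $w_j$ and $|z|\prec\sqrt D$. Hence $\|Y\|_\sharp\prec N^{-1/2}$, uniformly in $c$.

For $a\in[0,1]$, write the solution with force $a(f+e)$ as $X^{(j)}+aY+Z$. The remainder $Z$ is continuous in $a$ and vanishes at $a=0$. As long as $\|Z\|\le N^{-3/4}$, we have $\|Z\|_\sharp\prec N^{-1/4}$, so the segment from $X^{(j)}$ to this solution is regular. Apply Taylor's formula, and use Lemma 5.1 separately on $[Y,Y]$, $[Y,Z]$ and $[Z,Z]$. This gives
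$$\|Z\|\prec N^{-1}+N^{-1/2}\|Z\|+N^{-1/4}\|Z\|.$$
By continuity, $\|Z\|\prec1/N$ at $a=1$.

The true $X$ corresponds to $c=\varphi_j$ and $e=\Theta_jX^{\ell_j}/N$. We check the required bounds by induction on the pass $r$. The vector $X_r^{\ell_j}$ depends on the force of unit $j$ only through the passes before $r$. It is therefore within $O_\prec(N^{-1/2})$ of $X_r^{(j),\ell_j}$. This gives $\xi_{j,r}\prec1+\sqrt{D/N}\prec1$, and so $\varphi_{j,r}\prec1$.

We have shown that $X=X^{(j)}+Y+O_\prec(1/N)$. By (A2) and $\alpha D/N=\tau\beta$,
$$\frac\alpha N\,w_{j,r}^\top\mathcal G^{(j)}_{qq'}w_{j,q'}=\tau\sigma_r^2\mathbf 1_{q'\sim r}\hat R^{(j)}_{qq'}+O_\prec(N^{-1/2}).\tag{14}$$
This proves (12). Taking $r=q^*$ and $\ell=\ell_j$ in (12) and substituting into (1) gives (13). ∎

### 5.2 The network solves the limit equations approximately

**Proposition 5.3.** *Suppose that $X$ is regular and $\|\mathcal G\|\prec1$, and that this remains true after removing one or two more units. Then $(\hat C,\hat R)$ is an $\epsilon$-solution of depth $L$ with $\epsilon\prec\alpha/\sqrt N$. Moreover, $\frac1N\sum_j\Phi(p_j)$ equals $\int_0^1\mathbf E\Phi(p(s))\,ds$, computed from $(\hat C,\hat R)$, up to $O_\prec(N^{-1/2})$.*

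*Proof.* **Step 1: the effect of one unit on $\mathcal G$.** Differentiating (2) gives
$$(\mathrm Df_j)_{rq}=\frac\alpha N\,\partial_q\varphi_{j,r}\,w_{j,r}w_{j,q^*}^\top+\frac1N\Theta_{j,rq}\,\mathrm{Id}+\mathcal E_{rq}.\tag{15}$$
Since $\alpha\,\partial_\Lambda\varphi=\partial_\Lambda\psi$, the remainder $\mathcal E$ has bounded rank and norm $\prec\sqrt D/N$.

Let $\mathcal K_j$ denote the first term of (15). It has bounded rank and norm $\prec\alpha D/N$. By Lemmas 5.1 and 5.2, the derivative of all the other forces changes by $O_\prec(N^{-1/2})$ when $j$ is added. The resolvent identity yields
$$\mathcal G=\mathcal G^{(j)}+\mathcal G^{(j)}\mathcal K_j\,\mathcal G+O_\prec(N^{-1/2}).\tag{16}$$
In particular, $\hat R-\hat R^{(j)}$ and $\hat C-\hat C^{(j)}$ are $O_\prec(N^{-1/2})$.

**Step 2: averaging.** Let $\Xi_j$ be a smooth function, with derivatives of polynomial growth, of boundedly many quantities of the following types:

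- linear forms $w_{j,r}\cdot X^{(j)}$;
- quadratic forms $D^{-1}w_{j,r}^\top\mathcal G^{(j)}w_{j,q}$;
- entries of $\hat C^{(j)}$ and $\hat R^{(j)}$.

Each of these is $O_\prec(1)$, and changes by $O_\prec(N^{-1/2})$ when a second unit $i$ is removed. This follows from Lemma 5.2 and (16) in the network without $j$, which is independent of $w_j$. For the quadratic forms, (A2) shows that the bounded-rank term contributes only $O_\prec(\alpha/N)$. Thus $\Xi_j$ is within $O_\prec(N^{-1/2})$ of a variable independent of $w_i$.

Set each of these variables to zero when the corresponding $\|X\|$ or $\|\mathcal G\|$ exceeds $N$. W.h.p. this changes nothing, and it turns the $\prec$ bounds into bounds on all moments. Let $\mathbf E_j$ denote expectation over $w_j$. Lemma A.1 gives, for every interval $I$,
$$\sum_{j\in I}\big(\Xi_j-\mathbf E_j\Xi_j\big)\prec\sqrt N.\tag{17}$$
Together with (13), this proves the claim about $\Phi$.

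Below, the error for each unit is $O_\prec(N^{-1/2})$ and is multiplied by at most $\alpha/N$. These errors, and those from (17), add up to $O_\prec(\alpha/\sqrt N)$.

**Step 3: the correlation.** Take the inner product of $X_r^\ell=(\mathcal IF)_r^\ell$ with $X_q^{\ell'}$. The boundary force gives the first term of (5) exactly. By (2), (12) and (13), each unit $j$ crossed before position $\ell$ contributes $1/N$ times
$$\alpha\varphi_r\,\big(w_{j,r}\cdot X_q^{(j),\ell'}\big)+\sum_{q'}\Theta_{rq'}\hat C_{q'q}^{(j),\ell_j,\ell'}+\sigma_r^2\sum_{q'\sim r}\varphi_r\varphi_{q'}\hat R_{qq'}^{(j),\ell',\ell_j},$$
where $\varphi$ and $\Theta$ are evaluated at $(\zeta_j,\Lambda_j)$. By (17), we may replace this expression by its $\mathbf E_j$.

Gaussian integration by parts turns the first term into
$$\sigma_r^2\sum_{q'\not\sim r}\alpha\,\mathbf E_j[\partial_{q'}\varphi_r]\;\hat C^{(j),\ell_j,\ell'}_{q'q}.$$
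For $q'\not\sim r$ we have $\mathbf E_j\,\partial_{q'}\varphi_r(\zeta_j,0)=0$. Indeed, the only nonzero integrand is $\rho''(\zeta_{j,r^*})\zeta_{j,r}$ for backward $r$, and it is odd in $v_j$. Hence $\alpha\mathbf E_j\partial_{q'}\varphi_r=\mathbf E_j\partial_{q'}\psi_r$.

We obtain the integrand of (5), computed from $(\hat C^{(j)},\hat R^{(j)})$. By Step 1, we may drop the superscripts.

**Step 4: the response.** Apply $\frac\beta D\operatorname{tr}$ to the block $(r,\ell;q,\ell')$ of the identity $\mathcal G=\mathcal I+\mathcal I\,\mathrm DF\,\mathcal G$. The term $\mathcal I$ gives the indicator in (6). The boundary force gives $E\hat R$, with a bounded-rank error of size $O_\prec(\beta/D)$. The remainders $\mathcal E$ contribute $O_\prec(\beta/\sqrt D)$ in total. Both errors are acceptable, because $\beta/\sqrt D=\sqrt\beta\,\alpha/\sqrt N$. The term $\Theta$ in (15) gives the corresponding part of $A\hat R$, by (13) and (17).

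It remains to treat $\mathcal K_j$, which contributes
$$\frac{\alpha\beta}N\,(\partial\varphi_j\,z)_r,\qquad z_{q'}=\frac1D\,w_{j,q'^*}^\top\,\mathcal G_{q'q}^{\ell_j,\ell'}\,w_{j,r}.$$
Define $z^\circ$ in the same way from $\mathcal G^{(j)}$. Let $\Omega_{q'q''}=\tau\sigma_{q''}^2\mathbf 1_{q'\not\sim q''}\hat R^{(j),\ell_j,\ell_j}_{q'q''}$, which is strictly lower triangular. Equations (16) and (14) give
$$z=z^\circ+\Omega\,\partial\varphi_j\,z+O_\prec(N^{-1/2}).$$
On the other hand, (1) implies
$$\varphi(\zeta,\Lambda_j)=\varphi\big(\zeta+\Omega\varphi(\zeta,\Lambda_j),\ \Lambda(\hat C^{(j)},0)\big).$$
Differentiating this identity and using (12) shows that $\partial\varphi(\zeta_j,\Lambda_j)=\partial\varphi_j(\mathrm{Id}-\Omega\,\partial\varphi_j)^{-1}+O_\prec(N^{-1/2})$. Up to the allowed error, the contribution of $\mathcal K_j$ is therefore
$$\frac\beta N\sum_{q'}\big(\alpha\,\partial_{q'}\varphi_r(\zeta_j,0)+\partial_{q'}\psi_r(\zeta_j,\Lambda_j)\big)\,z^\circ_{q'}.$$

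The terms with the factor $\alpha$ have one of the forms $\rho'\,u_j^\top\mathcal G^{(j)}v_j$, $\rho'\,v_j^\top\mathcal G^{(j)}u_j$, or $\rho''\,(v_j\cdot b^{(j)})\,u_j^\top\mathcal G^{(j)}u_j$. All are odd in $v_j$, so (17) disposes of them. In the other terms, (A2) gives
$$\beta z^\circ_{q'}=\sigma_r^2\mathbf 1_{q'\not\sim r}\hat R_{q'q}^{(j),\ell_j,\ell'}+O_\prec(\beta/\sqrt D).$$
By (17) and Step 1, they produce the remaining part of $A\hat R$. ∎

### 5.3 Proof of Theorem 1 and Proposition 2.1

We prove the following statements by induction on $t$, for all networks with a bounded number of units removed.

**(P1)** For $r\le t$, w.h.p., $\max_\ell|X_r^\ell|\lesssim1$, $\max_j|\varphi_{j,r}|\le\lambda$ and $\sum_j\varphi_{j,r}^2\lesssim N$.

**(P2)** On the passes $\le t$, $\|X\|_\sharp\prec1$ and $\|\mathcal G\|\prec1$.

**(P3)** In Case III, for each $a>0$ there is a fixed family of $\exp(O(d\log N))$ random tuples $(\tilde X_r)_{r\le t}$, one of which is w.h.p. uniformly within $N^{-a}$ of $(X_r)_{r\le t}$. In each tuple the forward paths are predictable, and the backward vectors $\tilde X_r^\ell$ depend only on the layers $\le\ell$.

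Assume these statements for the passes before $t$.

**Step 1: stability of a forward pass $t$.** The force in (2) is $\frac\alpha N\rho(p_{j,t})(v_j+\tau v_j')$. Since $\chi$ is bounded,
$$|v_j'|+\alpha|p_{j,t}-\xi_{j,t}|\lesssim\sum_{r<t}|\varphi_{j,r}|.$$
The gradient of $p_{j,t}$ with respect to $X_t^{\ell_j}$ has the form $u_j+\tau u_j'$, where $u'_j$ obeys the same bound. By (P1), the layer Jacobians are thus admissible over $(\rho',X_t)$.

Using $\rho(p)=\bar\rho(p)p$ and $|\chi(x)/x|\le1$, we can also write the pass itself as a homogeneous linear recursion that is admissible over $(\bar\rho,X_t)$. In Cases I and II, Proposition 4.3 now gives
$$\|X_t\|\prec1,\qquad\|\mathcal G_{tt}\|\prec1.\tag{18}$$

In Case III, take the family of (P3) with a large exponent $a'$. For each tuple, define $\tilde X_t$ by running pass $t$ with $\tilde X_{<t}$ in place of $X_{<t}$. These paths form a catalogue.

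For the tuple close to the truth, the earlier $\tilde\varphi_{j,r}$ are within $1/N$ of the true ones, so both admissibility statements hold over $\tilde X_t$. Hence $\|\tilde X_t\|\prec1$, and the products of the Jacobians $\mathrm{Id}+\tilde T^\ell$ along $\tilde X_t$ are $O_\prec(1)$.

On the ball of radius $N$, the first two derivatives of the layer maps are at most $N^{c}$, with $c$ independent of $a'$. The difference $z=X_t-\tilde X_t$ therefore satisfies $z^1=O(N^{-a'})$ and, as long as $|z^\ell|\le1$,
$$z^{\ell+1}=(\mathrm{Id}+\tilde T^\ell)z^\ell+O\big(N^{c}(|z^\ell|^2+N^{-a'})\big).$$
For large $a'$, induction on $\ell$ gives $|z^\ell|\le N^{c+2-a'}$. This proves (P3). It also shows that the true recursions are admissible over $\tilde X_t$, so (18) holds.

**Step 2: stability of a backward pass $t$.** The pass is linear: $X_t^{\ell-1}=(\mathrm{Id}+T^\ell)^\top X_t^\ell$. The matrices $T^\ell$ depend only on earlier passes. They are admissible over $(\rho',X_{t^*})$, and in Case III over $(\rho',\tilde X_{t^*})$. So (18) holds.

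To prove (P3), compute $\tilde T^\ell$ from $\tilde X_{<t}$. Let $\tilde X_t^0$ range over an $N^{-a'}$-net of the ball of radius $N$, and set
$$\tilde X_t^\ell=(\mathrm{Id}+\tilde T^\ell)^{-\top}\tilde X_t^{\ell-1},$$
with value zero if the matrix is singular. These paths have the required measurability, and the size of the family is multiplied by $e^{O(D\log N)}$. For the tuple close to the truth and the net point closest to $X_t^0$, the inverse bound of Proposition 4.3(a) gives an error of at most $N^{c+2-a'}$.

**Step 3: regularity.** For forward $t$, (18) says that $X$ is regular. For backward $t$, the force $F_t$ is affine in $X_t$, so
$$X_t-X_t^{(j)}=\mathcal G_{tt}\big(F_t(X_{<t},X_t^{(j)})-F_t^{(j)}(X^{(j)})\big).$$
Lemma 5.2 for the earlier passes gives $\|X_{<t}-X_{<t}^{(j)}\|_\sharp\prec N^{-1/2}$. The bracket has three parts, each of dual norm $O_\prec(N^{-1/2})$:

- the force of unit $j$, because $v_j\cdot X_t^{(j),\ell_j}\prec1$ by independence;
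- the change in the boundary force;
- the change in $\mathrm DF_t^{(j)}(X_{<t},0)$ applied to $(0,X_t^{(j)})$, by Lemma 5.1.

Hence $|X_t|_j\prec1+\sqrt{D/N}\prec1$, and $X$ is regular.

In both cases, $\mathrm DF$ is block lower triangular with boundedly many blocks. Lemma 5.1 and (18) then give $\|\mathcal G\|\prec1$. By (12), $\|X_t\|_\sharp\prec1$ for forward $t$ as well. This proves (P2).

**Step 4: bounds of order one.** Proposition 5.3 now applies, and $\epsilon\le1$ w.h.p. By Lemma 4.1(i), $\hat C$ and $\hat R$ are bounded by $B'$. Consequently the $\Lambda_j$ and the conditional variances of the $\zeta_j$ are bounded, and $\max_j|\zeta_j|\le(\log N)^{3/5}$ w.h.p.

Since $|\varphi(\zeta,\Lambda_j)|\lesssim|\zeta|$, equation (13) gives $\max_j|\varphi_{j,t}|\le\lambda$. The last claim of Proposition 5.3 gives $\sum_j\varphi_{j,t}^2\lesssim N$. This proves (P1) and completes the induction.

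**Step 5: conclusion.** W.h.p. all entries of $\hat C$ lie in $[-B',B']$. The cutoff is then inactive, so the modified dynamics coincides with GD. The cutoff is likewise inactive for every solution of the limit system.

Given $(\tau,\beta,\nu,\Gamma)$, consider networks with $M=1$, $L=N\to\infty$, $\alpha=\min(1/\tau,N^{1/8})$ and $D=\max(d_{\rm in}+d_{\rm out},\lfloor\beta N/\alpha^2\rfloor)$. They provide $\epsilon$-solutions with $\epsilon\to0$ and with parameters converging to the given ones. By Lemma 4.1(ii), these form a Cauchy sequence apart from the explicit entries $R_{tt}$, and the limit solves (5)–(6). The same lemma gives uniqueness and Lipschitz dependence. This proves Proposition 2.1.

Finally, take $\varepsilon_0=\varepsilon$. Lemma 4.1(ii) compares $(\hat C,\hat R)$ with the exact solution at the same parameters, and bounds their distance by a constant times $1/L+\epsilon$, where $\epsilon\prec\alpha/\sqrt N$. The outputs and $\mathbf E\Phi(p(s))$ are locally Lipschitz functions of $(C,R)$. This proves Theorem 1. ∎

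## A Appendix: probabilistic tools

Facts (A1), (A2) and (A4) are in [14, Chapters 4, 6 and 8]. Fact (A3) follows by iterating conditional moment generating function bounds, and (A5) follows from [4].

**(A1) Gaussian matrices.** An $m\times m'$ standard Gaussian matrix has norm $\lesssim\sqrt m+\sqrt{m'}+\sqrt x$ with probability at least $1-2e^{-x}$. The unit ball of $\mathbb R^D$ has a $\delta$-net with at most $(1+2/\delta)^D$ points, and so does the unit sphere.

**(A2) Hanson–Wright inequality.** If $G$ is independent of $w_j$, then $w_{j,r}^\top Gw_{j,q}=\sigma_r^2\mathbf 1_{r\sim q}\operatorname{tr}G+O_\prec(\|G\|_F)$.

**(A3) Azuma and Bernstein inequalities.** Consider a sum of $m$ martingale differences. With probability at least $1-2e^{-x}$, it is $O(\sqrt{mx})$ if the conditional subgaussian norms are $O(1)$. It is $O(\sqrt{mx}+x)$ if the conditional subexponential norms are $O(1)$.

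**(A4) Dudley's bound for half-spaces.** For fixed points $u_j\in\mathbb R^D$, fixed reals $a_j$ and iid standard Gaussians $\gamma_j$,
$$\mathbf E\sup_{\mathcal H}\Big|\sum_j\gamma_ja_j\mathbf 1_{\mathcal H}(u_j)\Big|\lesssim\sqrt D\,|a|.$$
This holds because affine half-spaces have VC dimension $D+1$, hence covering numbers $(2/\delta)^{O(D)}$ in $L^2$ of any probability measure.

**(A5) Burkholder's inequality.** For $p\ge2$, martingale differences satisfy $\|\sum_i\delta_i\|_p\le c_p(\sum_i\|\delta_i\|_p^2)^{1/2}$.

The last lemma is an $L^p$ version of the moment bound of [3], and we follow their proof.

**Lemma A.1.** *Let $g_1,\dots,g_N$ be functions of independent variables $w_1,\dots,w_N$, and let $p\ge2$. Suppose that $\mathbf E_jg_j=0$, $\|g_j\|_p\le a$, and $\|g_j-\mathbf E_ig_j\|_p\le b$ for $i\ne j$. Then*
$$\Big\|\sum_jg_j\Big\|_p\le c_p\big(a\sqrt N+bN\log(2N)\big).$$

*Proof.* Pad with zeros so that $N$ is a power of two. Let $g_j^k$ be $g_j$ averaged over all variables other than $w_j$ in the dyadic block of size $2^k$ that contains $j$. Then $g_j^0=g_j$.

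The difference $g_j^k-g_j^{k+1}$ is a sum of $2^k$ martingale differences of norm at most $b$. By (A5), its norm is at most $c_p2^{k/2}b$.

Fix a block of size $2^k$ and condition on the variables outside it. For $j$ in this block, the differences $g_j^k-g_j^{k+1}$ are then independent and centered. Their sum has norm at most $c_p^22^kb$. Summing over blocks and levels gives the second term of the bound.

At the last level, the $g_j^k$ are independent and centered, and (A5) gives the first term. ∎
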